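\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\W{\mathbb W}
\def\H{\mathbb H}\def\S{\mathbb S}\def\d{{\rm d}}\def\e{{\rm e}}
\def\<{\langle}\def\>{\rangle}\def\vv{\varepsilon}\def\D{\mathcal D}

\title{\bf Critical Exponents of the Convergence Rate in Sliced Wasserstein
Distance for Empirical Measures of Partially Dissipative SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
To find the best convergence rate for empirical measures of partially dissipative
SPDEs with Lipschitz coefficients and bounded non-degenerate noise, we estimate the
$p$-th moment of the sliced $p$-Wasserstein distance along the stationary solution.
For $p\ne2$ it is $O(t^{-\min\{p/2,1\}})$, uniformly in the slicing measure. For $p=2$ the
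rate $t^{-1}$ holds for additive noise, but it can fail for multiplicative noise, even
with a linear drift. We determine the worst possible loss. Every equation in the class
has error $O(t^{-1}(\log t)^\gamma)$ for some $\gamma<\frac12$, and for every $\gamma<\frac12$
there are an infinite-dimensional equation and a slicing measure for which this bound is
false. For uniform slicing on $\R^d$, $d\ge2$, both assertions hold with $\frac14$ in place
of $\frac12$.
\end{abstract}

\section{Introduction}

In the Wasserstein distance, empirical measures of ergodic SPDEs converge in general only
at a logarithmic rate \cite{W23}. Wang \cite{W26} recently showed that slicing restores a
polynomial rate, and this paper asks how far that rate can be improved. We begin with the
distance and the known estimates, and then describe the answer.

Let $(\H,\<\cdot,\cdot\>,|\cdot|)$ be a separable Hilbert space with unit sphere $\S$. For a
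probability measure $\mu$ on $\H$ and $\theta\in\H$, let $\mu^\theta$ be the law of
$\<\theta,\cdot\>$ under $\mu$. Each $\lambda$ in the set $\mathscr P_0(\S)$ of fully supported
probability measures on $\S$ defines a sliced Wasserstein (SW) distance
$$\W_{p,\lambda}(\mu,\nu):=\Big(\int_\S\W_p(\mu^\theta,\nu^\theta)^p\lambda(\d\theta)\Big)^{1/p},
\qquad p\in[1,\infty),$$
where $\W_p$ is the Wasserstein distance on $\R$. The uniform measure $\lambda_0$ on the sphere of
$\R^d$ gives the original distance of \cite{R}.

For the empirical measure $\mu_n$ of $n$ independent samples from a Gaussian measure $\mu$ on
$\R$, it is known \cite{BL} that
$$\E[\W_p(\mu_n,\mu)^p]\asymp\begin{cases}n^{-p/2},&p<2,\\ n^{-1}\log\log n,&p=2,\\
n^{-1}(\log n)^{-p/2},&p>2,\end{cases}$$
where $\asymp$ means that the ratio stays between two positive constants. For a Markov process
with invariant probability measure $\mu$, one considers instead
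$$\mu_t:=\frac1t\int_0^t\delta_{X_s}\d s .$$
Here the order for $p=2$ is $t^{-1}$ for symmetric elliptic diffusions on compact manifolds of
dimension at most three \cite{WZ}. By \cite[Section 3]{W26}, $\E^\mu[\W_{2,\lambda}(\mu_t,\mu)^2]$
is $O(t^{-1})$ for the Ornstein--Uhlenbeck process on $\R^d$, and $O(t^{-1}(\log t)^2)$ for
$L^2$-exponentially ergodic processes with Gaussian $\mu$. These results use detailed knowledge
of the invariant measure. For general bounds on occupation measures see also \cite{PP}.

Such knowledge is missing for the partially dissipative SPDE
\begin{equation}\label{E}\d X_t=\{b(X_t)-AX_t\}\d t+\sigma(X_t)\d W_t,\end{equation}
which is in general not reversible. Under the conditions $(B_1)$ and $(B_2)$ recalled in
Section 2, it is proved in \cite[Section 5]{W26} that $\E^\mu[\W_{p,\lambda}(\mu_t,\mu)^{2p}]\le c/t$.
This gives $t^{-1/2}$ for the $p$-th moment, whatever $p$ is, and we know of no better bound for
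this class. Under the same conditions we prove
$$\E^\mu[\W_{p,\lambda}(\mu_t,\mu)^p]\le c\begin{cases}
t^{-p/2},&p<2,\\
t^{-1}(\log t)^{\frac12-\delta},&p=2,\\
t^{-1}(\log t)^{\frac14-\delta},&p=2,\ \H=\R^d,\ d\ge2,\ \lambda=\lambda_0,\\
t^{-1},&p=2,\ \sigma\text{ constant},\\
t^{-1},&p>2,\end{cases}$$
where $\delta>0$ depends on the equation. Our main result is that \emph{neither $\frac12$ nor
$\frac14$ can be lowered over the class}. Thus a bounded, uniformly elliptic noise coefficient
with a small Lipschitz constant can destroy the rate $t^{-1}$ of the Ornstein--Uhlenbeck process,
and averaging uniformly over directions exactly halves the worst exponent.

The two exponents can be understood as follows. Up to time $t$, a projection of the process
explores about $r=\sqrt{\log t}$ unit intervals. Each contributes to $t\,\W_2^2$ roughly the
product of two numbers: the length over which the tail of $\mu^\theta$ halves, and the duration
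of a visit. For Gaussian tails both are small, and the sum converges. We construct $\sigma$ for
which the tail resembles a devil's staircase, with $r^{1-\vv}$ almost flat steps. If the drift
is tangent to the slices to order $n$, a visit lasts about $r^{-1/n}$, and the total is about
$r^{1-1/n}$. A single direction allows any even $n$ when the dimension is large enough, which
leads to $\frac12$. For a typical direction, a convexity argument shows that $n=2$ is the worst
case, which leads to $\frac14$.

Several tools are borrowed. The Harnack inequality \eqref{Har} is proved by the coupling of
\cite{W11}; its finite-dimensional form and the resulting hyperboundedness are in
\cite[Lemma 2.9]{HKR}, and \cite{MW} treats additive noise. The step from there to a spectral gap
follows ideas of \cite{A,H}, and \eqref{LH} is the local hypercontractivity of \cite{BBG}. The
iteration in Lemma \ref{L2} was suggested by Gehring's lemma \cite{Ge}. The transport map from the
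exponential law is used as in \cite{G}, the functions $S_k$ below come from zonoid trimming
\cite{KM}, and \eqref{HJ} is the Hamilton--Jacobi equation of \cite{FW}.

Section 2 contains the upper bounds. In Section 3 we construct the examples and prove the lower
bounds.

\section{Upper bounds for partially dissipative SPDEs}

In \eqref{E}, $W$ is a cylindrical Brownian motion, $b:\H\to\H$, and $\sigma$ takes values in the
bounded operators on $\H$ with the operator norm. We use the conditions of \cite[Section 5]{W26}.
\begin{enumerate}
\item[$(B_1)$] $b$ is Lipschitz, $\sigma$ is bounded and Lipschitz, and the self-adjoint operator
$A$ has an orthonormal eigenbasis with eigenvalues $\alpha_i>0$ such that $\sum_i\alpha_i^{-1}<\infty$.
\item[$(B_2)$] There are $\kappa,K_1,K_2,l>0$ and a Lipschitz operator-valued map $\hat\sigma$ such
that $\sigma\sigma^*=\kappa^2I+\hat\sigma\hat\sigma^*$ and, whenever $x-y$ is in the domain of $A$,
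\begin{align*}&\tfrac12\|\hat\sigma(x)-\hat\sigma(y)\|_{HS}^2+\<x-y,b(x)-b(y)-A(x-y)\>\\
&\qquad\le\big(K_11_{\{|x-y|\le l\}}-K_21_{\{|x-y|>l\}}\big)|x-y|^2 .\end{align*}
\end{enumerate}
As shown there, the mild solution has a unique invariant probability measure $\mu$. We write $P_t$
for the semigroup, $\E^\mu$ for the stationary expectation and $\|\cdot\|_q$ for the norm of
$L^q(\mu)$. The constants $c,C\in(0,\infty)$ may change from line to line. They depend on the equation
and on the exponents involved, but not on $\theta$ or $\lambda$.

\begin{thm}\label{T1} Assume $(B_1)$ and $(B_2)$. There is $\delta\in(0,\frac18]$ such that the following
hold for all $t\ge3$ and $\lambda\in\mathscr P_0(\S)$.
\begin{enumerate}
\item[$(1)$] $\E^\mu[\W_{p,\lambda}(\mu_t,\mu)^p]\le Ct^{-\min\{p/2,1\}}$ for $p\in[1,\infty)\setminus\{2\}$.
\item[$(2)$] $\E^\mu[\W_{2,\lambda}(\mu_t,\mu)^2]\le Ct^{-1}(\log t)^{\frac12-\delta}$. If $\sigma$ is constant,
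the bound improves to $Ct^{-1}$.
\item[$(3)$] If $\H=\R^d$ with $d\ge2$, then
$\E^\mu[\W_{2,\lambda_0}(\mu_t,\mu)^2]\le Ct^{-1}(\log t)^{\frac14-\delta}$.
\end{enumerate}\end{thm}

\paragraph{Remark 2.1.} For $p<2$, the order in (1) is attained when $b=0$ and $\sigma=I$. Indeed,
$\W_p(\mu_t^\theta,\mu^\theta)$ then dominates the modulus of $t^{-1}\int_0^t\<\theta,X_s\>\d s$, a centered
Gaussian variable with variance asymptotic to $t^{-1}|A^{-1}\theta|^2$. Optimality for $p\ge2$ is the
subject of Section 3.

\subsection{Estimates on the semigroup}

\begin{lem}\label{L1} There is $m\ge2$ such that, for $x,y\in\H$, $t>0$ and bounded measurable $f\ge0$,
\begin{gather}
\label{Exp}\E^x\e^{c|X_t|^2}\le C\exp\big[C\e^{-K_2t}|x|^2\big],\\
\label{Har}(P_tf(x))^m\le P_tf^m(y)\exp\Big[Ct+\frac{C|x-y|^2}{\e^{K_2t}-1}\Big].
\end{gather}
Independent solutions $X,X'$ with the same starting point satisfy
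\begin{equation}\label{Two}\E\,\e^{c|X_t-X_t'|^2/t}\le\e^{C/t},\qquad t\in(0,1].\end{equation}
For $q\in(1,2]$, $T\ge1$ and smooth cylindrical $f$ with bounded derivatives,
\begin{equation}\label{LP}\E^x|f(X_t)-P_tf(x)|^q\le C_{q,T}\,t^{q/2}P_t|\nabla f|^q(x),\qquad t\le T.\end{equation}
If $\sigma$ is constant, then for each $T\ge1$ there is $c\in(0,1]$ such that, for bounded measurable $f\ge0$,
\begin{equation}\label{LH}P_{T-s}\big[(P_sf)^{2+cs}\big]\le(P_Tf^2)^{1+cs/2},\qquad s\in[0,1].\end{equation}
\end{lem}

\begin{proof} (a) The law of the solution is unchanged if the noise is written as
$\kappa\,\d W^1+\hat\sigma\,\d W^2$ with independent $W^1,W^2$. Galerkin projection and mollification of
$b,\hat\sigma$ preserve the bounds in $(B_1)$ and $(B_2)$, and the approximating solutions converge in
$L^2(\P)$ when their initial values converge. The five estimates pass to the limit for smooth cylindrical
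$f$, and \eqref{Har}, \eqref{LH} then extend to measurable $f$. So we may work in finite dimensions with
smooth coefficients, provided that the constants do not depend on the dimension. With $Z:=b-A$ and
$K_3:=2(K_1+K_2)l$, we have
\begin{equation}\label{Dis}\begin{split}&2\<x-y,Z(x)-Z(y)\>+\|\hat\sigma(x)-\hat\sigma(y)\|_{HS}^2\\
&\qquad\le\min\big\{2K_1|x-y|^2,\ K_3|x-y|-2K_2|x-y|^2\big\}.\end{split}\end{equation}

(b) Fix $t$, let $N_r:=\int_0^r\e^{-(t-s)A}(\kappa\,\d W^1_s+\hat\sigma(X_s)\d W_s^2)$ for $r\le t$, and put
$Y_t:=N_t$. Since $\sum\alpha_i^{-1}<\infty$, It\^o's formula gives $|N_r|^2\le C+\tilde N_r$ for a martingale with
$\d\<\tilde N\>_r\le C\e^{-c(t-r)}|N_r|^2\d r$. The Burkholder--Davis--Gundy (BDG) constant in $L^n$ is $O(\sqrt n)$,
and $|N_r|^2$ is a submartingale. So $J:=\||Y_t|^2\|_{L^n(\P)}$ satisfies $J\le C+C\sqrt{n(t\wedge1)J}$, whence
\begin{equation}\label{Y}\||Y_t|^2\|_{L^n(\P)}\le C\big(1+n(t\wedge1)\big),\qquad n\ge2.\end{equation}
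The process $U:=X-Y$ solves $U'=b(U+Y)-AU$, so \eqref{Dis} gives
$(|U|^2)'\le-K_2|U|^2+C(1+|Y|^2)$. Hence $|X_t|^2\le2\e^{-K_2t}|x|^2+J_t$ with $\|J_t\|_{L^n(\P)}\le Cn$, which
proves \eqref{Exp}. For $t\le1$, the mild formulation, \eqref{Y} and Gronwall's lemma give
$\||X_t-X_t'|^2\|_{L^n(\P)}\le C(1+nt)$. Expanding the exponential yields \eqref{Two}.

(c) Let $\xi_s:=(\e^{K_2(t-s)}-1)/K_2$. Let $X$ start from $x$, and let $\tilde X$ start from $y$ with the same
Brownian motions and the additional drift $U_s/\xi_s$, where now $U:=X-\tilde X$. Put
$I_s:=\int_0^s|U_r|^2\xi_r^{-2}\d r$. By \eqref{Dis} and $\xi'=-1-K_2\xi$,
$$\frac{|U_s|^2}{\xi_s}+\frac{I_s}2\le\frac{|x-y|^2}{\xi_0}+\frac{K_3^2t}2+M_s,\qquad s<t,$$
where $M$ is a local martingale with $\<M\>_s\le CI_s$. Being bounded below, $M$ converges, so $U_s\to0$ as
$s\uparrow t$. The exponential supermartingale of a small multiple of $M$ gives
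$\E\e^{cI_t}\le\exp[Ct+C|x-y|^2/\xi_0]$. Let $R$ be the stochastic exponential of
$-\kappa^{-1}\int\<U_s/\xi_s,\d W^1_s\>$ at time $t$. Girsanov's theorem, with localization and Fatou's lemma, gives
$\E[Rf^m(\tilde X_t)]\le P_tf^m(y)$. For large $m$, Schwarz's inequality gives
$\E R^{-1/(m-1)}\le(\E\e^{cI_t})^{1/2}$. As $P_tf(x)=\E f(\tilde X_t)$, H\"older's inequality proves \eqref{Har}.

(d) By \eqref{Dis} and the Lipschitz continuity of $\hat\sigma$, solutions driven by the same noise satisfy
$\E|X^x_t-X_t^y|^n\le\e^{C_nt}|x-y|^n$ for all $n\ge2$. Thus, for a fixed $q_0\in(1,q)$, we have
$|\nabla P_tf|^{q_0}\le CP_t|\nabla f|^{q_0}$ for $t\le T$. The BDG inequality for $P_{t-s}f(X_s)$ bounds the left side
of \eqref{LP} by
$$Ct^{q/2}\,\E^x\sup_{s\le t}\big(P_{t-s}|\nabla f|^{q_0}(X_s)\big)^{q/q_0},$$
and Doob's inequality gives \eqref{LP}.

(e) If $\sigma$ is constant, then $|\nabla P_tf|\le\e^{K_1t}P_t|\nabla f|$. So the laws $P_t(x,\cdot)$, $t\le T$, satisfy a
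log-Sobolev inequality with a common constant. Let $f$ be smooth with $\inf f>0$, and put $g:=P_sf$, $q:=2+cs$ and
$\pi:=P_{T-s}(x,\cdot)$. Then
$$\pi(g^q)\,\frac{\d}{\d s}\frac{\log\pi(g^q)}q=\frac c{q^2}{\rm Ent}_\pi(g^q)-\frac{q-1}2\pi\big(g^{q-2}|\sigma^*\nabla g|^2\big),$$
which is non-positive for small $c$. This proves \eqref{LH}.
\end{proof}

The next lemma says in particular that the process quickly leaves every set of small measure.

\begin{lem}\label{L2} We have $\mu(\e^{c|\cdot|^2})<\infty$ and
\begin{equation}\label{Gap}\|P_t-\mu\|_{2\to2}\le C\e^{-ct},\qquad t\ge0.\end{equation}
Moreover, there is $M\ge1$, equal to $1$ if $\sigma$ is constant, such that
\begin{equation}\label{Sh}\|P_sf\|_2^2\le C\mu(f)^{1+cs^M},\qquad 0\le f\le1,\ s\in(0,1].\end{equation}
\end{lem}

\begin{proof} (a) By invariance and \eqref{Exp},
$\mu(N\wedge\e^{c|\cdot|^2})\le\mu(N\wedge C\exp[C\e^{-K_2t}|\cdot|^2])$. Letting $t\to\infty$ and then $N\to\infty$ gives the
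first claim. Integrating \eqref{Har} in $y$, we find
$(P_Tf(x))^m\le C_T\mu(f^m)\exp[C\e^{-K_2T}|x|^2]$ for $T\ge1$. So we can fix $T\ge1$ with
\begin{equation}\label{Hyp}\|P_T\|_{m\to2m}<\infty .\end{equation}
By interpolation with $L^1(\mu)$, $P_T$ is bounded from $L^2(\mu)$ to $L^{q}(\mu)$ for some $q>2$.

Let $f$ be bounded, with $\mu(f)=0$ and $\|f\|_2=1$. Put $g:=P_Tf$ and $v:=P_Tf^2-g^2$. There is therefore a radius $R$,
independent of $f$, such that the $\mu\otimes\mu$-integral of $|g(x)-g(y)|^2$ over $\{|x|\vee|y|>R\}$ is at most $1$.
Let $|x|,|y|\le R$. The set $B:=\{|f-g(x)|^2\le2v(x)\}$ has $P_T1_B(x)\ge\frac12$, so $P_T1_B(y)\ge c$ by \eqref{Har}.
It follows that $|g(x)-g(y)|\le\sqrt{2v(x)}+\sqrt{v(y)/c}$. Hence
$$2\|g\|_2^2\le1+C\mu(v)=1+C(1-\|g\|_2^2).$$
Thus $\|P_T-\mu\|_{2\to2}<1$, which gives \eqref{Gap}.

(b) Let $0\le f\le1$, $u:=\mu(f)>0$ and $g_s:=P_sf$. The function $h(s):=\log(u/\mu(g_s^2))$ is non-negative and
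non-decreasing. Jensen's inequality under the probability measure $g_s\mu/u$ gives
\begin{equation}\label{Jen}\mu(g_s^{q})\ge u\,\e^{-(q-1)h(s)}\quad\text{for }q\ge2,\end{equation}
and the reverse inequality for $q\in[1,2]$. By \eqref{Hyp}, $\mu(g_T^{2m})\le Cu^2$, so $h(T)\ge c\log(1/u)-C$. For
\eqref{Sh} it is therefore enough to prove
\begin{equation}\label{Dou}h(T)\le Cs^{-M}(1+h(s)),\qquad s\in(0,1].\end{equation}
If $\sigma$ is constant, integrating \eqref{LH} and using \eqref{Jen} in both directions gives
$(1+cs)h(s)\ge cs\,h(T)/2$. So \eqref{Dou} holds with $M=1$.

In general, let $s\le T$, and let $Y,Y'$ be independent with law $P_{\eta s}(x,\cdot)$, where $\eta>0$ is a small constant. By
\eqref{Har}, $g_s(Y)^m\e^{-C|Y-Y'|^2/s}\le Cg_s(Y')$. Integrating in $Y'$, and using Jensen's inequality and \eqref{Two}, we get
$$P_{\eta s}(g_s^{2m})(x)\le Cg_{(1+\eta)s}(x)^2\,\E\e^{2C|Y-Y'|^2/s}\le\e^{C'/s}g_{(1+\eta)s}(x)^2 .$$
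Integration in $x$ and \eqref{Jen} give $h((1+\eta)s)\le2mh(s)+C'/s$. Iterating this until the time exceeds $T$ proves
\eqref{Dou} with $M=1+\log(2m)/\log(1+\eta)$.
\end{proof}

As a consequence, if $0\le f\le1$ and $\mu(f)\le u$, then
\begin{equation}\label{Mom}\E^\mu|\mu_t(f)-\mu(f)|^2\le\frac{Cu}t,\qquad
\E^\mu|\mu_t(f)-\mu(f)|^4\le C\Big(\frac{u^2}{t^2}+\frac u{t^3}\Big).\end{equation}
The first bound is immediate from \eqref{Gap}. For the second, put $g:=f-\mu(f)$ and $R_s:=P_s-\mu$. The four-point
correlation of $g$ with successive time gaps $s_1,s_2,s_3$ equals
$$\mu(gR_{s_1}g)\,\mu(gR_{s_3}g)+\mu\big(gR_{s_1}(gR_{s_2}(gR_{s_3}g))\big).$$
This is at most $Cu^2\e^{-c(s_1+s_3)}+Cu\e^{-c(s_1+s_2+s_3)}$, and it remains to integrate.

\subsection{Convergence rate in $\W_{p,\lambda}$}

Let $F_0$ be the distribution function of the density $G(x):=\frac12\e^{-|x|}$. For $\theta\in\S$, let $g_\theta$ be the
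quantile function of $\mu^\theta$, and define
$$\Psi=\Psi_\theta:=g_\theta\circ F_0,\qquad\Psi^*(x):=\sup_{0<|h|\le1}\frac{|\Psi(x+h)-\Psi(x)|}{|h|}.$$
Since $\mu(\e^{c|\cdot|^2})<\infty$,
\begin{equation}\label{Sub}|\Psi(x)|\le C\sqrt{1+|x|}.\end{equation}

\begin{lem}\label{L3} $\Psi$ is locally absolutely continuous, and for each $n\ge1$,
$$\int_k^{k+1}\Psi^*(x)^n\d x\le C_n(1+|k|)^{-n/(2M)},\qquad k\in\mathbb Z.$$
In particular, $|\Psi(x)-\Psi(x')|\le C(1+|x-x'|)$.\end{lem}

\begin{proof} We may take $n\ge2$. Let $q:=n/(n-1)$. For a partition $k=x_0<\dots<x_N=k+1$, let $a_i$ be the difference
quotient of $\Psi$ on $[x_{i-1},x_i]$, and put $J:=\sum_ia_i^n(x_i-x_{i-1})$. By F.~Riesz's characterization of $W^{1,n}$ and
the maximal inequality, it suffices to prove $J\le C(1+|k|)^{-n/(2M)}$. Assume $J>0$ and, by symmetry, $k\ge0$.

Let $\phi$ increase from $0$ to $1$, with $\phi':=a_i^{n-1}/J$ on the open interval $(\Psi(x_{i-1}),\Psi(x_i))$ and $\phi':=0$
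elsewhere. For $f:=\phi(\<\theta,\cdot\>)$ and $u:=G(k)\le\frac12$, we have
$$\mu(f>0)\le u,\qquad\mu(f=1)\ge u/\e,\qquad\mu^\theta(|\phi'|^q)\le uJ^{1-q}.$$
Approximating $\phi'$ from below by smooth functions, we deduce from \eqref{LP} that, for $a\in\R$ and $s$ in a bounded interval,
$$\|f-a\|_q\le\|P_sf-a\|_q+C\sqrt s\,u^{1/q}J^{-1/n}.$$
First take $a=\mu(f)$, and $s$ so large that $\|P_s-\mu\|_{q\to q}\le\frac14$. This is possible by \eqref{Gap} and
interpolation, and it gives $J\le C$. Next let $k$ be large and $a=0$. By H\"older's inequality and \eqref{Sh},
$\|P_sf\|_q^q\le Cu^{1+c(q-1)s^M}$. So $\|P_sf\|_q\le\frac12\|f\|_q$ for $s=(C'/k)^{1/M}$ with $C'$ large, and we
obtain $J^{1/n}\le C\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{T1}(1)$ and $(2)$] (a) Let $F$ and $F_t$ be the distribution functions of $\mu^\theta$
and $\mu_t^\theta$. The quantile formula for $\W_p$ and Fubini's theorem give
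\begin{equation}\label{Id}\W_p(\mu_t^\theta,\mu^\theta)^p=p\int_\R\Big|\int_{F(y)}^{F_t(y)}|y-g_\theta(v)|^{p-1}\d v\Big|\d y.\end{equation}
Almost surely $F_t=F$ outside the support of $\mu^\theta$, so we may substitute $y=\Psi(x)$. Only points with $\Psi'(x)>0$ matter,
and at these points $F(y)=F_0(x)$. Let $B_x$ be $\{\<\theta,\cdot\>>y\}$ for $x\ge0$, and its complement for $x<0$. Then
$\mu(B_x)=G=G(x)$. Put $\zeta=\zeta(x):=|\mu_t(B_x)-G|/G$.

If $\zeta\le\frac12$, then $|F_0^{-1}(v)-x|\le2\zeta\le1$ in the inner integral of \eqref{Id}. So this integral is at most
$CG\zeta^p\Psi^*(x)^{p-1}$.

If $\zeta>\frac12$, we use $|y-g_\theta(v)|\le C(1+|F_0^{-1}(v)-x|)$. Suppose $x\le0$, the other case being symmetric. Then
$|F_0^{-1}(v)-x|$ equals $\log(G/v)$ for $v\le G$, and is at most $\log(v/G)+\log\frac1{1-v}$ for $v\ge G$. Since
$v\le3G\zeta$, the inner integral is at most $CG\zeta(1+\log3\zeta)^{p-1}\le CG\zeta^{3/2}$. Therefore
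\begin{equation}\label{Det}\W_p(\mu_t^\theta,\mu^\theta)^p\le C\int_\R\Big[(\Psi^*)^{p-1}(\zeta\wedge1)^p+\zeta^{3/2}1_{\{\zeta>1/2\}}\Big]\Psi'G\,\d x.\end{equation}

(b) We have $\E^\mu\zeta\le2$, and $\E^\mu\zeta^2\le C(tG)^{-1}$ by \eqref{Mom}. Hence $\E^\mu\zeta^{3/2}\le C(tG)^{-1/2}$. For
$|x|\le\log t$ we also have $\E^\mu\zeta^4\le C(tG)^{-2}$. We sum over unit intervals, using $\Psi'\le\Psi^*$ and Lemma \ref{L3}.
This shows that the region $|x|>\log t$, and the second term on $|x|\le\log t$, each contribute at most $C/t$ to the
expectation of \eqref{Det}. So
\begin{equation}\label{Main}\E^\mu[\W_p(\mu_t^\theta,\mu^\theta)^p]\le\frac Ct+C\int_{|x|\le\log t}(\Psi^*)^{p-1}\Psi'G\ \E^\mu(\zeta\wedge1)^p\,\d x.\end{equation}
In this integral $\E^\mu(\zeta\wedge1)^p\le C(tG)^{-(p\wedge4)/2}$. For $p\ne2$ the sum over unit intervals is geometric, and (1) follows.

(c) Let $p=2$, and define
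$$\Theta(x):=\frac1G\int_0^\infty\big(\mu(1_{B_x}P_s1_{B_x})-G^2\big)^+\d s,$$
so that $\E^\mu\zeta^2\le2\Theta/(tG)$. For $s\ge1$, \eqref{Gap} bounds the integrand by $C\e^{-cs}G^{1/2}\|P_11_{B_x}\|_2$. Thus, by
\eqref{Sh},
\begin{equation}\label{Soj}\Theta(x)\le CG^c+\int_0^1\P^\mu(X_s\in B_x\,|\,X_0\in B_x)\,\d s\le C(1+|x|)^{-1/M}.\end{equation}
Let $\delta:=1/(8M)$ and $I_K:=\{K\le|x|\le2K\}$ for $K=1,2,4,\dots$. Splitting according to whether $\Psi^*\le K^{-\delta}$, and
applying Lemma \ref{L3} with a large $n$, we get
\begin{equation}\label{Blk}\int_{I_K}\Psi^*\Psi'\Theta\le K^{-\delta}\int_{I_K}\Psi'\Theta+CK^{(n-2)\delta}\int_{I_K}(\Psi^*)^n
\le K^{-\delta}\int_{I_K}\Psi'\Theta+\frac CK.\end{equation}
By \eqref{Sub} and \eqref{Soj}, $\int_{I_K}\Psi'\Theta\le CK^{\frac12-\frac1M}$. Summing over $K\le\log t$ in \eqref{Main} proves both
assertions of (2).
\end{proof}

\subsection{A better rate for uniform slicing}

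\begin{proof}[Proof of Theorem $\ref{T1}(3)$] By \eqref{Main}, \eqref{Blk} and the symmetry $\theta\mapsto-\theta$, it suffices to show
that, for large integers $K$,
\begin{equation}\label{Q}\int_\S\lambda_0(\d\theta)\int_K^{2K}\Psi'(x)\Theta(x)\,\d x\le CK^{1/4}.\end{equation}
Let $\omega(x):=\E|Y-Y'|$, where $Y,Y'$ are independent with law $\mu(\cdot\,|B_x)$.

(a) We first bound $\Theta$ in terms of $\omega$. Let $\phi_s$ be the flow of the Lipschitz field $Z=b-A$. Then
$\E^z|X_s-\phi_s(z)|^2\le Cs$ for $s\le1$. For $y\ge0$ and a large constant $C'$, the process started at
$\phi_{-1}((y+C')\theta)$ therefore satisfies $\<\theta,X_1\>>y$ with probability at least $\frac12$. By \eqref{Har} and invariance,
$\mu(\<\theta,\cdot\>>y)\ge c\e^{-Cy^2}$. Hence $|z|\ge\Psi(x)\ge c\sqrt x$ on $B_x$ when $x$ is large.

By $(B_2)$, $|\phi_s(z)|\le\e^{-K_2s/2}|z|$ for large $|z|$ and $s\le1$. So $|\phi_s(z)-z|\ge4cs\sqrt x$ on $B_x$, and
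$$\P^z\big(|X_s-z|\le2cs\sqrt x\big)\le1\wedge\frac C{sx},\qquad z\in B_x.$$
If $|X_s-X_0|>2cs\sqrt x$, then $X_0$ or $X_s$ is farther than $cs\sqrt x$ from $\E Y$. By stationarity,
$$\P^\mu(X_s\in B_x\,|\,X_0\in B_x)\le1\wedge\frac C{sx}+2\P\big(|Y-\E Y|>cs\sqrt x\big).$$
Inserting this into \eqref{Soj} gives
\begin{equation}\label{Q1}\Theta(x)\le C(1+\omega(x))/\sqrt x.\end{equation}

(b) For integers $k\ge0$ and $\xi\in\R^d$, let
$$S_k(\xi):=\sup\big\{\mu(f\<\xi,\cdot\>):\ 0\le f\le\e^k,\ \mu(f)=1\big\}.$$
These functions are convex, positively homogeneous and non-decreasing in $k$, and $S_0$ is linear. For $k\ge1$ we have
$S_k(\theta)=\int_0^\infty\Psi(k-\log2+s)\e^{-s}\d s$. By \eqref{Sub} and Lemma \ref{L3}, it follows that on $\S$,
\begin{equation}\label{Q2}|S_k|\le C\sqrt k,\qquad S_{k+3}\le\Psi(k)+C,\qquad\Psi(k+1)-\Psi(k)\le2(S_{k+3}-S_k).\end{equation}
Put $\vv:=K^{-1/4}$. For positively homogeneous $f$, define
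$$\mathcal Af(\theta):=\int_\S f(\theta+\vv e)\lambda_0(\d e)-f(\theta),\qquad\theta\in\S.$$
By convexity, $\mathcal AS_k\ge0$. Let $x\in[k,k+1]$ and $e\in\S$. Of the two points $Y,Y'$, select the one with the larger
value of $\<e,\cdot\>$. Its law has density at most $2/G(x)\le\e^{k+3}$ with respect to $\mu$, so
$$S_{k+3}(\theta+\vv e)\ge\Psi(x)+\vv\<e,\E Y\>+\tfrac\vv2\E|\<e,Y-Y'\>|.$$
Averaging in $e$ and using \eqref{Q2}, we obtain
\begin{equation}\label{Q3}\omega(x)\le C\vv^{-1}\big(1+\mathcal AS_{k+3}(\theta)\big),\qquad x\in[k,k+1].\end{equation}

(c) The form $\lambda_0(g(\mathcal Af+f))$ is the integral of $g\otimes f$ against a positive $O(d)$-invariant measure on
$\S\times\S$. Such a measure is symmetric, because any two points of $\S$ are exchanged by a reflection. Its mass is
$\int|\theta+\vv e|\lambda_0(\d e)\le1+\vv^2$. Hence $\mathcal A$ is symmetric in $L^2(\lambda_0)$, and
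$$\mathcal Q(f):=\lambda_0(f\mathcal Af)\le\vv^2\lambda_0(f^2).$$
Since $\mathcal AS_0=0$, we have $\mathcal Q(S_k)=\lambda_0((S_k-S_0)\mathcal AS_k)\ge0$. Moreover,
$$\lambda_0\big((S_{k+3}-S_k)\mathcal AS_{k+3}\big)\le\lambda_0\big((S_{k+3}-S_k)\mathcal A(S_{k+3}+S_k)\big)=\mathcal Q(S_{k+3})-\mathcal Q(S_k).$$
The sum of the right sides over $K\le k<2K$ telescopes, and is at most $C\vv^2K$. By \eqref{Q1}--\eqref{Q3}, the left side of
\eqref{Q} is thus at most $CK^{-1/2}\vv^{-1}(\sqrt K+\vv^2K)=2CK^{1/4}$.
\end{proof}

\section{Lower bounds: equations with linear drift}

\begin{thm}\label{T2} Let $A$ be as in $(B_1)$, let $b=0$, and let $\vv>0$.
\begin{enumerate}
\item[$(1)$] Let $\H$ be infinite-dimensional and $p>2$. There are $\sigma$ satisfying $(B_1)$ and $(B_2)$, and $\theta\in\S$, such that
for every $\lambda\in\mathscr P_0(\S)$ with $\lambda(\{\theta\})>0$,
\begin{gather*}\E^\mu[\W_{2,\lambda}(\mu_t,\mu)^2]\ge t^{-1}(\log t)^{\frac12-\vv}\quad\text{for all large }t,\\
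\E^\mu[\W_{p,\lambda}(\mu_t,\mu)^p]\ge t^{-1}(\log t)^{-\vv}\quad\text{along a sequence }t\to\infty.\end{gather*}
\item[$(2)$] Let $\H=\R^d$ with $d\ge2$, and assume that $A$ is not a multiple of $I$. There is $\sigma$ satisfying $(B_1)$ and $(B_2)$
such that
$$\E^\mu[\W_{2,\lambda_0}(\mu_t,\mu)^2]\ge t^{-1}(\log t)^{\frac14-\vv}\quad\text{for all large }t.$$
\end{enumerate}\end{thm}

\paragraph{Remark 3.1.} So $\delta$ in Theorem \ref{T1} cannot be chosen independently of the equation, and for $p>2$ no fixed power
of $\log t$ can be gained. This is optimality over the class; a particular equation may converge faster. Assertion (1) covers the
Dirichlet Laplacian on an interval, and its $\sigma$ differs from the identity on finitely many modes only.

\medskip
We work in $\R^d$ with $A={\rm diag}(\alpha_1,\dots,\alpha_d)$, where $\alpha_1,\dots,\alpha_n$ are distinct for some even $n\in[2,d]$. Write
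$\D:=\<Az,\nabla\>$. We first design a potential $V$. We then choose $a$ so that the invariant density of
\begin{equation}\label{SDE}\d X_t=-AX_t\,\d t+\sqrt{2a(X_t)}\,\d W_t\end{equation}
is close to $\e^{-V}$ on the logarithmic scale.

\subsection{A staircase potential}

Let $\tau:=1/100$ and $\ell\in(0,\tau^n]$, and put
$$\eta:=\ell/\tau,\qquad\beta:=\frac{\log\tau}{\log(\ell\tau)}\in(0,\tfrac13],\qquad\mathcal I:=10\ell\mathbb Z\cap[-\tfrac18,\tfrac18].$$
Then $\#\mathcal I\ge\tau/\ell$, and $\beta\to0$ as $\ell\to0$.

\begin{lem}\label{L4} There is $B\in C^\infty(\R^2)$ with $\partial_sB,\partial_wB>0$, equal to $s+w$ outside a compact subset of $(-1,1)^2$,
such that for each $i\in\mathcal I$,
$$B(s,w)=i+\ell\eta\Big(\frac s\tau+\frac{w-i}\ell\Big)\qquad\text{if }|s|\le\tau,\ |w-i|\le\ell.$$\end{lem}

\begin{proof} Choose smooth functions as follows.
\begin{itemize}
\item $\chi\in C_c^\infty(-\frac12,\frac12)$, with $0\le\chi\le1$, $|\chi'|\le5$, and $\chi=1$ on $[-\frac14,\frac14]$.
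\item $f_1\in C_c^\infty(-1,1)$, with $|f_1|\le2\tau$, $f_1'\le1$, $f_1(s)=s$ for $|s|\le\tau$, and $f_1'(s)\le0$ for $|s|\ge2\tau$.
\item $f_2\in C_c^\infty(-\frac14,\frac14)$, with $|f_2|\le3\ell$, $f_2'\le1$, and $f_2(h)=h-i$ for $|h-i|\le2\ell$, $i\in\mathcal I$.
\end{itemize}
Put
$$H:=s+w-(1-\eta)f_1(s)\chi(w),\qquad B:=H-(1-\eta)\chi(s)f_2(H).$$
Then $\partial_wH\ge1-10\tau$ and $\partial_sH\ge\eta$, with $\partial_sH\ge1$ where $\chi'(s)\ne0$. Hence
$\partial_wB\ge\eta\partial_wH>0$, and $\partial_sB\ge\eta\partial_sH-3\ell|\chi'(s)|>0$ because $\eta=100\ell$. On the $i$-th rectangle we have
$H=w+\eta s$ and $B=i+\eta(H-i)$. Finally, $\chi(s)f_2(H)\ne0$ forces $|s|\le\frac12$ and $|w|\le\frac34+2\tau$.
\end{proof}

\paragraph{Coordinates.} By the Vandermonde determinant, there are a unit vector $\theta\in\R^n\times\{0\}$ and a positive multiple $z_0$ of
$(1,\dots,1,0,\dots,0)$, with $n$ ones, such that $\<\theta,z_0\>=1$ and $\<\theta,A^jz_0\>=0$ for $1\le j<n$. The function
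$$q(s):=1-\<\theta,\e^{sA}z_0\>$$
is a combination of $n+1$ exponentials, so it has at most $n$ real zeros, counted with multiplicity. All of them are at $0$, and
$q(-\infty)=1$. Thus $q(s)\asymp s^n$ on compact intervals.

Let $E:=\{u\in\R^d:u_1=u_2,\ \<\theta,u\>=0\}$, and let $2u_*$ be the first coordinate of $z_0$. The formula
$$z=\e^{w}\e^{sA}(z_0+u),\qquad s,w\in\R,\ u\in E,\ |u|<2u_*,$$
defines smooth coordinates on an open cone, since $z_2/z_1$ determines $s$ and then $\e^w=\<\theta,\e^{-sA}z\>$. In these coordinates
$\D=\partial_s$. Let $\Phi_1:=\log|z|+C_1$. We fix $C_1\ge4$ and then $S>1$ so that, for $|u|\le u_*$,
$$\Phi_1\ge w+2\ \text{ if }|s|\le1,\qquad\Phi_1\le w-3\ \text{ if }s=-S.$$
Let $\Omega:=\{-S<s<2,\ |u|<u_*\}$. We shall use the directions
\begin{equation}\label{Xi}\xi=\e^{-\varsigma A}(\theta+\vartheta),\qquad\varsigma\in\R,\quad\vartheta\in\{0\}\times\R^{d-n},\quad|\varsigma|,|\vartheta|\le1,\end{equation}
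for which
\begin{equation}\label{Pr}\<\xi,z\>=\e^w\big[1-q(s-\varsigma)+\<\theta+\vartheta,\e^{(s-\varsigma)A}u\>\big].\end{equation}
On $\Omega$ the last inner product is $O(|s-\varsigma||u|+|\vartheta||u|)$. By Young's inequality, there are $c_1,C_2>0$, depending only on $A$ and $n$,
such that on $\Omega$,
\begin{equation}\label{Pr2}\<\xi,z\>\le\exp\big[w-c_1|s-\varsigma|^n+\mathcal E(u)\big],\qquad\mathcal E(u):=C_2\big(|u|^{\frac n{n-1}}+|\vartheta||u|\big).\end{equation}

\paragraph{Cells.} Let $\ell_0>0$ be sufficiently small in terms of $A$, $n$ and $\ell$, and put
$$\ell_j:=\ell_0\ell^j,\qquad\nu_j:=\ell_0(\ell\eta)^j,\qquad r_k:=(\ell\tau)^{-k}.$$
Take a smooth $\varphi$ with $\varphi(s)=\ell_0s$ for $s\le1$, $\varphi'\ge\ell_0$, and $\varphi(2)$ so large that $w+\varphi(2)\ge\Phi_1+2$ when
$s=2$ and $|u|\le u_*$. We start from $F(s,w):=w+\varphi(s)$ and modify it on nested cells.

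A cell of generation $j$ is a rectangle $Q=\{|s|<\tau^j,\ |w-w_Q|<\ell_j\}$ on which, at the time it is created,
\begin{equation}\label{Aff}F=v_Q+\nu_j\Big(\frac s{\tau^j}+\frac{w-w_Q}{\ell_j}\Big).\end{equation}
To \emph{refine} $Q$, we replace $F$ on $Q$ by $v_Q+\nu_jB(s/\tau^j,(w-w_Q)/\ell_j)$. By Lemma \ref{L4}, this creates for each $i\in\mathcal I$ a cell
of generation $j+1$, with parameters $w_Q+i\ell_j$ and $v_Q+i\nu_j$. For each $k\ge1$, we take the cell of generation $0$ with
$w_Q=v_Q=\log r_k$, and refine it and its descendants until generation $k$ is reached. We call this family the $k$-th cascade.

The resulting $F$ is smooth and increasing in both variables. Formula \eqref{Aff} remains valid on the boundary of every cell, and inside
the cells of the last generation. By monotonicity, $|F-v_Q|\le2\nu_j$ on a cell of generation $j$, and $|F-w-\varphi(s)|\le4\ell_0$ everywhere.

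\paragraph{The potential.} On $\overline\Omega$, let $\Phi_2:=F(s,w)+\ell_0^{-2}\e^s|u|^2$. Then
\begin{equation}\label{Low}\Phi_2\ge w-(S+4)\ell_0+\ell_0^{-2}\e^{-S}|u|^2 .\end{equation}
For small $\ell_0$, we have $\Phi_2\ge\Phi_1+2$ on the faces $s=-S$, $s=2$ and $|u|=u_*$ of $\Omega$. We also have $\Phi_2\le w+1\le\Phi_1-1$ on
$\Omega_0:=\{|s|\le1,\ |u|\le\ell_0/2\}$. Take a smooth $\psi$ with $0\le\psi'\le1$, $\psi(x)=x$ for $x\le-1$, and $\psi(x)=0$ for $x\ge1$. Define
$$\Phi:=\begin{cases}\Phi_1+\psi(\Phi_2-\Phi_1)&\text{on }\Omega,\\ \Phi_1&\text{elsewhere},\end{cases}\qquad\qquad V:=\e^{2\Phi}.$$
Then $V$ is smooth on $\R^d\setminus\{0\}$ and $V\asymp|z|^2$. From now on, $c$, $C$ and $\asymp$ may depend on $\ell$ and $\ell_0$, but not on $k$ or on the cell.

\begin{lem}\label{L5} There is a smooth function $a\asymp1$ such that \eqref{SDE} satisfies $(B_1)$ and $(B_2)$, and its invariant density $\rho$ satisfies
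\begin{equation}\label{Den}|\log\rho(z)+V(z)|\le C|z|^{2\beta},\qquad|z|\ge1.\end{equation}\end{lem}

\begin{proof} (a) Let $|z|\ge1$. For $z\in\Omega$, let $j$ be the generation of the smallest cell containing $(s,w)$, with $j=0$ if there is none. Since
$\nu_j/\ell_j=\eta^j$ and $\nu_j/\tau^j=\ell_0\eta^{2j}$, scaling gives
$$F_w\asymp\eta^j,\qquad F_s\asymp\eta^{2j},\qquad|F_{ww}|+\eta^{-j}|F_{sw}|+\eta^{-2j}|F_{ss}|\le C\tau^{-j}.$$
In the $k$-th cascade we have $|z|\asymp r_k$ and $j\le k$. So in all cases $\tau^{-j}\le C|z|^\beta$ and $|z|\eta^j\ge c|z|^{2\beta}$. Put $\pi:=\eta^j+|u|$ on
$\Omega_0$, and $\pi:=1$ elsewhere. We claim that
\begin{equation}\label{Der}|z||\nabla\Phi|\asymp\pi,\qquad\D\Phi\asymp\pi^2,\qquad|z|^2|\nabla^2\Phi|+\frac{|z||\nabla\D\Phi|}\pi+\frac{|\D^2\Phi|}{\pi^2}\le C|z|^\beta.\end{equation}
On $\Omega_0$ this follows from $\Phi=\Phi_2$ and the bounds on $F$. Elsewhere the upper bounds follow in the same way. For the lower bounds, note that
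$\D\Phi_1\ge c$, and that on $\Omega\setminus\Omega_0$ the function $\D\Phi$ is a convex combination of $\D\Phi_1$ and $\D\Phi_2$. There
$\D\Phi_2\ge c$, since $|s|>1$ or $|u|>\ell_0/2$. Finally, $\D\Phi\le C|z||\nabla\Phi|$.

Define $a_0$ by
\begin{equation}\label{HJ}a_0|\nabla V|^2=\D V,\qquad\text{that is,}\qquad a_0=\frac{\D\Phi}{2V|\nabla\Phi|^2}.\end{equation}
By \eqref{Der} and $\D\nabla\Phi=\nabla\D\Phi-A\nabla\Phi$,
\begin{equation}\label{A0}\begin{gathered}a_0\asymp1,\qquad|\nabla a_0|\le\frac{C|z|^\beta}{|z|\pi}\le C|z|^{-\beta},\\
|\nabla V|\le C|z|,\qquad|\D a_0|+|\nabla^2V|\le C|z|^\beta.\end{gathered}\end{equation}
Let $a:=\chi(|z|/R)+(1-\chi(|z|/R))a_0$, with $\chi$ from the proof of Lemma \ref{L4} and $R\ge4$. Then $a\asymp1$ uniformly in $R$, and
$\|\nabla a\|_\infty\to0$ as $R\to\infty$. Take $\kappa^2\le\frac12\wedge\inf a$, independent of $R$, and $\hat\sigma:=\sqrt{2a-\kappa^2}\,I$. For a fixed large $R$,
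the left side in $(B_2)$ is at most $-\frac12(\min_i\alpha_i)|x-y|^2$. So $(B_1)$ and $(B_2)$ hold. By elliptic regularity and the strong maximum principle,
$\rho$ is smooth and positive.

(b) Let $\mathcal G:=KV-|z|^2$. For large $K$ we have $\mathcal G\asymp|z|^2$ and, by \eqref{HJ},
$$\<2a\nabla V-Az,\nabla\mathcal G\>=Ka|\nabla V|^2-4a\<\nabla V,z\>+2\<Az,z\>\ge c|z|^2,\qquad|z|\ge R.$$
Put $U_\pm:=V\mp\mathcal G^\beta$ and $\rho_\pm:=\e^{-U_\pm}/a$. For the generator $L=a\Delta-\D$, a direct computation gives
$$\frac{L^*\rho_\pm}{\rho_\pm}=a|\nabla U_\pm|^2-\D U_\pm-a\Delta U_\pm+{\rm tr}A-\D\log a.$$
By \eqref{HJ} and \eqref{A0}, for $|z|\ge R$ this equals
$$\mp\beta\mathcal G^{\beta-1}\<2a\nabla V-Az,\nabla\mathcal G\>+O(|z|^\beta).$$
The first term has modulus at least $c|z|^{2\beta}$. So $L^*\rho_+\le0\le L^*\rho_-$ on $\{|z|\ge R_1\}$ for some $R_1$. Enlarging $R_1$, we also have
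$Lh<0$ there for $h:=|z|^2/(1+|z|^2)$.

Choose $C'$ so that $\rho-C'\rho_+$ and $\rho_--C'\rho$ are negative on $\{R_1\le|z|\le R_1+1\}$. Let $g$ be the positive part of either function on
$\{|z|\ge R_1\}$, extended by zero. Then $g$ is integrable, and Kato's inequality for $\Delta(ag)$ gives $L^*g\ge0$ in the sense of distributions. We test
against $h\chi(|z|/N)$. The images of these functions under $L$ are uniformly bounded and converge pointwise to $Lh$ as $N\to\infty$. Hence
$\int gLh\,\d z\ge0$, which forces $g=0$. So $\rho_-/C'\le\rho\le C'\rho_+$ for $|z|\ge R_1$, and \eqref{Den} follows.
\end{proof}

\subsection{Contribution of the steps}

Let $k$ be large, and write $r:=r_k$ and $\Lambda:=\tau^{-k}=r^\beta$. Then
\begin{equation}\label{Sc}r\ell_k=\ell_0\Lambda,\qquad r^2\nu_k=\ell_0\Lambda^3,\qquad(\#\mathcal I)^k\ge r\Lambda^{-2}.\end{equation}
Let $\xi$ be as in \eqref{Xi}, with $|\varsigma|,|\vartheta|\le\Lambda^{-2}$, so that $\frac12\le|\xi|\le2$. Let $Q$ be a cell of generation $k$ in the $k$-th cascade.
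The next lemma locates the near minimizers of $V$ on the half-space attached to $Q$.

\begin{lem}\label{L6} If $\<\xi,z\>\ge\e^{w_Q}$ and $\Phi(z)\le v_Q+\nu_k/10$, then $z\in\Omega$, $(s,w)\in Q$, and
$$\Phi(z)\ge v_Q-2\nu_k,\qquad|u|\le\Lambda^{3/2}/r,\qquad|s-\varsigma|^n\le C\Lambda/r.$$\end{lem}

\begin{proof} Let $Q_0\supset\dots\supset Q_k=Q$ be the ancestors of $Q$, with parameters $w_j,v_j$. Since $\mathcal I\subset[-\frac18,\frac18]$, we have
$|w_k-w_j|\le\ell_j/7$ and $|v_k-v_j|\le\nu_j/7$. So $\Phi(z)\le v_j+\nu_j/4$ for all $j\le k$. On the other hand, $|z|\ge\e^{w_k}/2$ gives
$\Phi_1(z)\ge w_0+3\ge\Phi(z)+2$. Therefore $z\in\Omega$ and $\Phi(z)=\Phi_2(z)$. By \eqref{Pr2},
\begin{equation}\label{Star}w\ge w_j-\ell_j/7+c_1|s-\varsigma|^n-\mathcal E(u),\qquad j\le k.\end{equation}
We prove by induction on $j\le k$ that
\begin{equation}\label{Ind}|s|\le\tau^j/4,\qquad\mathcal E(u)\le\ell_j/2.\end{equation}

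By \eqref{Low} and \eqref{Star},
$$\ell_0^{-2}\e^{-S}|u|^2+c_1|s-\varsigma|^n\le(S+5)\ell_0+\mathcal E(u).$$
As $|u|<u_*$, this gives $|u|\le C_3\ell_0$ with $C_3$ depending only on $A$ and $n$. So $\mathcal E(u)\le\ell_0/2$ for small $\ell_0$ and large $k$, and then
$|s|\le\frac14$. This is \eqref{Ind} for $j=0$.

Assume \eqref{Ind} for some $j\le k$. By \eqref{Star}, $w>w_j-\ell_j$. If $w\ge w_j+\ell_j$, then \eqref{Aff} would give
$\Phi(z)\ge F(s,w_j+\ell_j)\ge v_j+3\nu_j/4$, which is false. Hence $(s,w)\in Q_j$ and $F(s,w)\ge v_j-2\nu_j$. It follows that
$\ell_0^{-2}\e^{-1}|u|^2\le9\nu_j/4$. Together with \eqref{Star}, this gives
\begin{equation}\label{Con}|u|\le\ell_j\tau^{-j/2},\qquad c_1|s-\varsigma|^n\le2\ell_j\le2\ell_0\tau^{jn}.\end{equation}
Since $\ell^{1/(n-1)}\le\tau$ and $\tau^{-j}\le\Lambda$, the first bound implies
$\mathcal E(u)\le C_2(\ell_0^{1/(n-1)}+\Lambda^{-1})\ell_j$. This is at most $\ell_{j+1}/2$ for small $\ell_0$ and large $k$. The second bound and
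$|\varsigma|\le\tau^{2k}$ likewise give $|s|\le\tau^{j+1}/4$. These conditions on $\ell_0$ and $k$ do not depend on $j$, so the induction is complete. The
lemma is the case $j=k$ of the conclusions just obtained.
\end{proof}

\begin{proof}[Proof of Theorem $\ref{T2}$] In (a)--(d), $X$ solves \eqref{SDE}, and all estimates are uniform in $Q$ and $\xi$.

(a) \emph{Each cell produces a flat step.} Put $y_Q:=\e^{w_Q}\asymp r$, $V_Q:=\e^{2v_Q}\asymp r^2$ and $N(y):=\mu(\<\xi,\cdot\>\ge y)$. Summing \eqref{Den} over
the sets $\{v+i\le V<v+i+1\}$, $i\ge0$, gives $\mu(V\ge v)\le\e^{-v+Cv^\beta}$ for large $v$. Since $V_Q^\beta\asymp\Lambda^2$, it follows from \eqref{Sc} and
Lemma \ref{L6} that
\begin{equation}\label{M1}\mu(\Phi>v_Q+\nu_k/10)\le\e^{-V_Q-c\Lambda^3},\qquad N(y_Q)\le\e^{-V_Q+C\Lambda^3}.\end{equation}
The point $\bar z$ with coordinates $(s,w,u)=(\varsigma,\log(y_Q+2),0)$ satisfies $\<\xi,\bar z\>=y_Q+2$. By \eqref{Aff},
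$\Phi(\bar z)\le v_Q+C\nu_k/\Lambda$, so $V(\bar z)\le V_Q+C\Lambda^2$. On the ball of radius $1/r$ about $\bar z$, $V$ varies by at most $C$. Integrating
\eqref{Den} over this ball, we get
\begin{equation}\label{M2}N(y_Q+1)\ge\e^{-V_Q-C\Lambda^2}.\end{equation}
Divide $[y_Q,y_Q+1]$ into $\Lambda^4$ intervals of length $4\gamma$, where $\gamma:=\Lambda^{-4}/4$. By \eqref{M1} and \eqref{M2}, $\log N$ drops by at most
$C\Lambda^3$ in total. So one of these intervals, $[y,y+4\gamma]$, satisfies
$$N(y+4\gamma)\ge m_Q/2,\qquad\text{where }m_Q:=N(y)\in[\e^{-Cr^2},\e^{-cr^2}].$$
By \eqref{M1} and \eqref{M2} again, the set
$$\Gamma:=\{\<\xi,\cdot\>\ge y+4\gamma,\ \Phi\le v_Q+\nu_k/10\}$$
has $\mu(\Gamma)\ge m_Q/4$.

(b) \emph{A visit to the step lasts long.} Let $h_*:=r^{-1/n}\Lambda^{-9}$, $z\in\Gamma$ and $0\le h\le h_*$. The map $\e^{-hA}$ changes $s$ to $s-h$. So
\eqref{Pr} and Lemma \ref{L6} give
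$$|\<\xi,\e^{-hA}z-z\>|\le Chr\big[(|s-\varsigma|+h)^{n-1}+|u|\big]\le Ch_*r^{1/n}\Lambda^2\le\gamma.$$
Moreover, $\E^z|X_h-\e^{-hA}z|^2\le Ch_*\le\gamma^2/8$. Hence $\P^z(\<\xi,X_h\>\ge y+2\gamma)\ge\frac12$.

Let $\phi$ vanish below $y+\gamma$, equal $1$ above $y+2\gamma$, and be linear in between. Put $f:=\phi(\<\xi,\cdot\>)$ and
$\mathcal C(h):=\mu(fP_hf)-\mu(f)^2$. Then $\mu(f)\le m_Q$, and
$$\mathcal C(h)\ge m_Q/8-m_Q^2\ge m_Q/9,\qquad h\le h_*.$$
For all $h\ge0$, the positivity of $f$ and \eqref{Gap} give
$$\mathcal C(h)\ge-\min\{m_Q^2,Cm_Q\e^{-ch}\}\ge-Cm_Q^{3/2}\e^{-ch/2}.$$
Therefore $\zeta_Q:=|\mu_t(f)-\mu(f)|/m_Q$ satisfies, for $t\ge2$,
$$\E^\mu\zeta_Q^2=\frac2{tm_Q^2}\int_0^t\Big(1-\frac ht\Big)\mathcal C(h)\,\d h\ge\frac{h_*}{10\,tm_Q}.$$
By \eqref{Mom}, $\E^\mu\zeta_Q^4\le C(tm_Q)^{-2}$ when $tm_Q\ge1$. As $(\zeta\wedge1)^2\ge\zeta^2-\zeta^4$, there is a constant $C_4\ge2$ such that
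\begin{equation}\label{Z}\E^\mu(\zeta_Q\wedge1)^2\ge\frac{h_*}{20\,tm_Q},\qquad t\ge t_Q:=\frac{C_4}{m_Qh_*}.\end{equation}
Note that $\log t_Q\asymp r^2$.

(c) \emph{The transport costs of the steps add up.} Let $p\ge2$. Fix the trajectory, and let $\Pi(\d x,\d x')$ be an optimal coupling of $\mu^\xi$ and
$\mu_t^\xi$. Put $J_Q:=[y,y+3\gamma]$, and let $\gamma D_Q(x,x')$ be the length of the part of $J_Q$ between $x$ and $x'$. Then
$|\phi(x)-\phi(x')|\le D_Q$. If $x\notin J_Q$ and $\phi(x)\ne\phi(x')$, then $D_Q\ge1$. Thus
$$|\phi(x)-\phi(x')|\le D_Q1_{J_Q}(x)+D_Q^p.$$
Since $\mu^\xi(J_Q)\le m_Q$, H\"older's inequality gives $\zeta_Q\le\varkappa^{1/p}+\varkappa$, where $\varkappa:=\Pi(D_Q^p)/m_Q$. Hence
$\varkappa\ge2^{-p}(\zeta_Q\wedge1)^p$. By \eqref{Sc}, the levels $y_Q$ of different cells are at least $c\Lambda$ apart. So the intervals $J_Q$ are disjoint, and
$\sum_Q(\gamma D_Q)^p\le|x-x'|^p$. We conclude that
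\begin{equation}\label{Sum}\W_p(\mu_t^\xi,\mu^\xi)^p\ge(\gamma/2)^p\sum_Qm_Q(\zeta_Q\wedge1)^p.\end{equation}

(d) \emph{Counting the steps.} For $p=2$, \eqref{Sc}, \eqref{Z} and \eqref{Sum} give
\begin{equation}\label{F1}t\,\E^\mu[\W_2(\mu_t^\xi,\mu^\xi)^2]\ge c\gamma^2h_*r\Lambda^{-2}\ge c\,r^{1-\frac1n-19\beta},\qquad t\ge\e^{Cr^2}.\end{equation}
Since $r_{k+1}/r_k$ is constant, every large $t$ admits a $k$ for which \eqref{F1} applies and $r\asymp\sqrt{\log t}$. For $p>2$, we keep a single cell and take
$t=t_Q$. Then \eqref{Z} and Jensen's inequality give $\E^\mu(\zeta_Q\wedge1)^p\ge ch_*^p$, so that
\begin{equation}\label{F2}t_Q\,\E^\mu[\W_p(\mu_{t_Q}^\xi,\mu^\xi)^p]\ge c(\gamma h_*)^p\ge c\,r^{-\frac pn-13p\beta},\qquad r\asymp\sqrt{\log t_Q}.\end{equation}

(e) \emph{Conclusion.} In (1), $A$ has infinitely many distinct eigenvalues. Take $d=n$ large and even, and identify $\R^d$ with the span of eigenvectors for
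$d$ distinct eigenvalues. Let $\mathsf P$ be the orthogonal projection onto this span, and put
$$\sigma(x):=\sqrt{2a(\mathsf Px)}\,\mathsf P+(I-\mathsf P).$$
Then $(B_1)$ and $(B_2)$ hold with $\hat\sigma=\sqrt{2a-\kappa^2}\,\mathsf P+\sqrt{1-\kappa^2}\,(I-\mathsf P)$, and $\mathsf PX$ solves \eqref{SDE}. So (1) follows from
\eqref{F1} and \eqref{F2} with $\xi=\theta$, once $1/n$ and $\beta$ are small enough.

In (2), take $n=2$. The vector $\theta$ is not an eigenvector of $A$, because $\<A\theta,z_0\>=0$ and $\<\theta,z_0\>=1$. Hence
$(\varsigma,\vartheta)\mapsto\xi/|\xi|$ is a local diffeomorphism at $0$ from $\R^{d-1}$ to $\S$. The directions with $|\varsigma|,|\vartheta|\le\Lambda^{-2}$ therefore fill
a set of $\lambda_0$-measure at least $c\Lambda^{-2(d-1)}$. Integrating \eqref{F1} over this set, we obtain
$$t\,\E^\mu[\W_{2,\lambda_0}(\mu_t,\mu)^2]\ge c\,r^{\frac12-(17+2d)\beta},\qquad r\asymp\sqrt{\log t}.$$
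For small $\beta$ this proves (2).
\end{proof}

\end{document}
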